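# Pathwise synchronization of the multidimensional Kohonen algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present one sequence of independent stimuli to copies of the Kohonen algorithm which have a constant learning rate and different initial weights. The data have dimension at least two, the network is connected, and its neighborhood function has distinct rows. We prove that, after a random time with an exponential tail, all copies choose the same winners up to an automorphism of the network, and their weights agree up to an exponentially small error. One random time serves all initial states. Consequently the number of trajectories compatible with a two-sided sequence of stimuli is exactly the order of the automorphism group.

**AMS subject classification.** Primary 60J05; Secondary 37H30, 92B20.

**Key words and phrases.** Kohonen algorithm, synchronization by noise, random attractor, Voronoi tessellation, road coloring.

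## 1 Introduction

Kohonen's self-organizing map [10] adapts a network of neurons $I=\{1,\dots,N\}$, $N\ge2$, to a stream of data. At time $t$ neuron $k$ has a weight $X^t_k$ in the data space $Q\subset\mathbb R^d$. A stimulus $v^t\in Q$ selects a winner $w^t$ with

$$\|v^t-X^t_{w^t}\|=\min_k\|v^t-X_k^t\|,\tag{1}$$

and the weights become

$$X_k^{t+1}=X_k^t+\epsilon f_{w^tk}\,(v^t-X_k^t).\tag{2}$$

The learning rate $\epsilon\in(0,1)$ is constant, and the stimuli are independent with law $P$. We assume the following.

**(A1)** $Q$ is compact and convex, and $\operatorname{supp}P$ has an interior point. For some $\alpha\in(0,1]$ and $C<\infty$ we have $P(\operatorname{dist}(v,H)\le r)\le Cr^\alpha$ for every hyperplane $H$ and every $r>0$.

**(A2)** The neighborhood function $f:I\times I\to[0,1]$ is symmetric, $f_{ii}=1$, its rows are pairwise distinct, and the graph $\{f_{ij}>0\}$ is connected.

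The support may be disconnected, and the bound in (A1) holds for every density in $L^p$, $p>1$. Condition (A2) covers Gaussian neighborhoods. It also covers the two-neighbor string and the eight-neighbor grid with at least three neurons per side.

Let $D\subset Q^N$ be the set of states with pairwise distinct weights. A *run* is a solution of (1) and (2) in $D$, with ties broken arbitrarily. A fixed $x\in D$ almost surely starts exactly one run. Let $G$ be the group of permutations $\sigma$ of $I$ with $f_{\sigma i,\sigma j}=f_{ij}$. It acts by $(\sigma x)_{\sigma k}=x_k$ and takes runs to runs.

The ergodic theory of the algorithm has concentrated on the law of a single run. Bouton and Pagès proved Doeblin recurrence in dimension one [2] and for the algorithm without neighbors [3]; see also the survey [4]. Sadeghi [14] treats uniform ergodicity of the multidimensional algorithm with neighbors. To obtain aperiodicity, he gives the same stimuli to two copies, one of which starts from a successor of the other. With positive probability they share their winners for a given number of steps.

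This device raises a question which we have not found in the literature. *Must two arbitrary copies which see the same data end up as the same map?* Uniqueness of the limit law does not decide this, since each disagreement about the winner pushes the copies apart again.

For locally contracting random systems of continuous maps, general theory gives a finite number of limit trajectories [6, 11, 12]. The criteria which reduce this number to one assume that two given states can be brought together by common noise [6, 13], and here that is the point to be proved. Discontinuous systems are understood in other settings: generic deterministic piecewise contractions have finitely many attracting cycles [7, 9], and random double rotations do not synchronize in dimension two or more [8].

We show that for $d\ge2$ the answer is yes, and that $G$ is the only obstruction. All runs merge up to $G$, uniformly and exponentially fast (Theorem 1). There are exactly $|G|$ two-sided runs (Theorem 2). The proofs do not use the ergodic theorems cited above.

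**Methodology.** Suppose that the runs split into $n\ge2$ classes which never merge, and follow one representative of each. Move the first stimulus along a segment while the later stimuli stay fixed. A representative can change its class only when one of its winners changes. We show that this happens to one representative at a time. The other $n-1$ classes are then occupied, so it cannot change its class at all. Hence changing finitely many stimuli does not change the class of a representative. This is absurd, because different stimuli can steer two representatives to the same state.

The principle that two maximal non-merging families cannot differ in just one class comes from Trahtman's proof of the road coloring theorem [16, Lemma 3], which builds on the stable pairs of [5]. Our main task is to show that different representatives have no Voronoi wall in common.

## 2 Preliminaries

This section and Lemma 2 hold for $d\ge1$. From Lemma 3 on we assume $d\ge2$. We rescale so that $\operatorname{diam}Q\le1$. The norm of a tuple of vectors is the largest Euclidean norm of its entries. Constants $c,C>0$ depend only on the model and may change from line to line.

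Put $a=1-\epsilon$ and $a_{ik}=1-\epsilon f_{ik}$. An update with winner $i$ takes $x$ to $y$, where $y_k=v+a_{ik}(x_k-v)$. We say that $i$ *resolves* the pair $\{k,l\}$ if $a_{ik}\ne a_{il}$. By (A2), every pair is resolved by some neuron. We have

$$y_k-y_l=\begin{cases}(a_{il}-a_{ik})(v-q_{ikl})&\text{if $i$ resolves }\{k,l\},\\ a_{ik}(x_k-x_l)&\text{otherwise,}\end{cases}\qquad q_{ikl}=\frac{a_{il}x_l-a_{ik}x_k}{a_{il}-a_{ik}}.\tag{3}$$

The finitely many points $q_{ikl}$ are the *poles* of $x$.

We compactify $D$ by recording directions, as is customary for configuration spaces [15]. Identify $x\in D$ with $(x,e)$, where $e_{kl}=(x_k-x_l)/\|x_k-x_l\|$, and let $S$ be the closure of the set of these pairs. For $z=(x,e)\in S$ put

$$g_{kl}(z,v)=\langle v-\tfrac12(x_k+x_l),\,e_{kl}\rangle .$$

Then $\|v-x_l\|^2-\|v-x_k\|^2=2\|x_k-x_l\|\,g_{kl}$. The hyperplanes $\{g_{kl}=0\}$ are the *walls* of $z$. For $v$ off the walls, the relation $g_{kl}>0$ is a total order on $I$, because it is one at nearby points of $D$. In particular $G$ acts freely on $S$.

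A stimulus $v$ is *regular for $z$, with winner $i$*, if $g_{il}(z,v)>0$ for all $l\neq i$ and $v$ is none of the poles $q_{ikl}$ with this $i$. The next state $zv$ is defined by updating the weights, recomputing the directions of the resolved pairs, and keeping the other directions. The set of regular pairs $(z,v)$ is open, and $zv$ is continuous on it. By (3) this extends the dynamics on $D$, so $zv\in S$.

We write $z\omega$ for the state reached by a finite regular sequence $\omega$. Almost every sequence is regular for a given $z$. We thus obtain a Feller chain on the compact space $S$, whose paths we call *trajectories*.

The next lemma is a form of the observation behind [14, Proposition 2].

**Lemma 1.** *Let $z\in S$. For all but countably many $v$ off the walls, the sequence $v,v,\dots$ is regular for $z$ and has a constant winner $i$. After $t$ steps the weights are $v+a_{ik}^t(x_k-v)$.*

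**Proof.** Exclude the points $x_k$ and the solutions of $a_{ik}^t(x_k-v)=a_{il}^t(x_l-v)$ with $a_{ik}\ne a_{il}$ and $t\geq1$. Let $i$ be the first winner and $l\ne i$. If $a_{il}=a$, each step multiplies $g_{il}$ by $a$. If $a_{il}>a$, then $a^t\|x_i-v\|<a_{il}^t\|x_l-v\|$ for $t\ge1$. So $i$ keeps winning. □

We call this *holding* the stimulus $v$. Finally, fix an open cube $K\subset\operatorname{supp}P$ and put $D_K=D\cap K^N$. Regular stimuli in $K$ preserve $D_K$. At a state of $D_K$, every neuron wins on a nonempty open subset of $K$.

## 3 Basic properties of runs with common stimuli

### 3.1 Reachable states

**Lemma 2.** *(i) There is $m_0$ such that every $z\in S$ is taken into $D_K$ by a regular sequence in $K$ of length $m_0$.*

*(ii) For every finite word $W$ over $I$ there are $m$ and $\gamma>0$ such that, from every $z\in S$, the following event has probability at least $\gamma$. The first $m$ winners end with $W$, and in each of these last $|W|$ steps*

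$$\|v^t-X_k^t\|^2>\|v^t-X^t_{w^t}\|^2+\gamma\qquad(k\ne w^t).\tag{4}$$

**Proof.** (i) A *cluster* is a maximal set of neurons with equal weights. Let $J$ be the set of neurons located in $K$. Regular stimuli in $K$ decrease neither $|J|$ nor the number of clusters. Move from $z$ to a reachable state at which the sum of these two numbers is maximal.

Call a neuron *active* if it wins for some regular $v\in K$. By maximality, the row of an active neuron is constant on every cluster. It also vanishes outside $J$, since otherwise holding would bring another neuron into $K$. In particular $J\neq\emptyset$.

A cluster located at $p\in K$ contains an active neuron. If it is not a singleton it contains two, because the stimuli $p\pm u$, for small generic $u$, order it in opposite ways. Suppose that $k\ne l$ are active and lie in one cluster. Their rows differ at some $j$, necessarily in $J$. They therefore differ at an active neuron $w$ of the cluster of $j$. By symmetry $f_{wk}\ne f_{wl}$, which is impossible.

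Thus all clusters in $J$ are singletons and all members of $J$ are active. Connectedness gives $J=I$, so the state lies in $D_K$. The sets of $z$ from which $D_K$ can be reached in exactly $m$ steps are open, increase with $m$, and cover $S$. Compactness gives $m_0$.

(ii) Take $m=m_0+|W|$. From $D_K$ any word of winners can be realized. The probability $\varphi_\gamma(z)$ of the event is lower semicontinuous in $z$, and for each $z$ it is positive when $\gamma$ is small. The open sets $\{\varphi_\gamma>\gamma\}$ increase to $S$ as $\gamma\downarrow0$, so one of them equals $S$. □

**Lemma 3.** *For all $z,z'\in S$ there are sequences $\omega,\omega'$ in $K$ of equal length, regular for $z$ and $z'$ respectively, with $z\omega=z'\omega'$.*

**Proof.** We use one coordinate to choose the winners and steer the others. Translate so that $K=(0,\ell)^d$.

The columns of $f$ are distinct, so there are positive integers $n_i$ for which the numbers $\beta_k=\prod_i a_{ik}^{n_i}<1$ are distinct. Let $U$ be a word containing each letter $i$ exactly $n_i$ times, and let $W=U^N$. Apply Lemma 2(ii) in dimension one to the uniform law on $[0,\ell]$. For each $\xi\in(0,\ell)^N$ with distinct entries, we can then fix a regular sequence $(u^t)$ in $(0,\ell)$ made of blocks of length $m$, each ending with $W$ as in (4). Denote its states by $\xi^t$ and its winners by $w^t$.

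Consider $x=(\xi,\eta)\in D_K$, where $\xi$ lists the first coordinates, assumed distinct, and $\eta_k\in\mathbb R^{d-1}$. Use the stimuli

$$v^t=(u^t,\ \eta^t_{w^t}+r^t),$$

with $\|r^t\|^2\le\gamma$ during the final words $W$ and $r^t=0$ at other times. The unique winner is still $w^t$, and the first coordinates are still $\xi^t$. The sequence is therefore regular, provided that it stays in $K$.

A step with winner $w$ acts by $\eta_k\mapsto a_{wk}\eta_k+(1-a_{wk})(\eta_w+r)$. A block thus acts by

$$\eta\mapsto RR'\eta+\Lambda(r),$$

where $R,R'$ are stochastic matrices, $\Lambda$ is linear in the offsets of the block, and $R,\Lambda$ depend only on $W$. The matrix of the word $U$ has a positive $(k,w)$ entry whenever $f_{wk}>0$. Hence all entries of $R$ are positive.

The map $\Lambda$ is onto. Indeed, starting from $\eta=0$, the offsets are in linear bijection with the last $d-1$ coordinates of the stimuli. If these coordinates equal $\zeta$ during the last $j$ copies of $U$ and vanish before, the result is $\eta_k=(1-\beta_k^j)\zeta$. The matrix $(1-\beta_k^j)_{k,j=1}^N$ is invertible, since a null vector would give a nonzero polynomial of degree at most $N$ vanishing at $1,\beta_1,\dots,\beta_N$.

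With zero offsets, positivity of $R$ makes all $\eta^t_k$ converge to one point $\zeta\in(0,\ell)^{d-1}$. Join $\zeta$ to the center $\zeta^*$ of this cube by a segment. Suppose that all entries of $\eta$ and $\eta'$ lie within $\delta$ of one point of the segment. Then a block can be steered from $\eta$ to $\eta'$ with offsets of size $O(\delta)$, and for small $\delta$ its stimuli lie in $K$. Moving along the segment and waiting at its end, we obtain:

(∗) For every $\eta^*$ close enough to $(\zeta^*,\dots,\zeta^*)$ and every large $j$, a regular sequence in $K$ of length $jm$ takes $(\xi,\eta)$ to $(\xi^{jm},\eta^*)$.

Now bring $z$ and $z'$ into $D_K$ in $m_0$ steps. By (3), generic stimuli with winners $1,\dots,N$ then make the first coordinates within each state distinct. Apply (∗) to both states with the same $j$ and the same $\eta^*$, chosen so that the second coordinates of the weights become distinct. The two states now have the same second coordinates. A second application of (∗), with these coordinates in the role of $\xi$, makes the states equal. □

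### 3.2 Local stability

Put $b=2+dN^2/\alpha$ and $\lambda=a^{1/b}$, and give $S$ the $G$-invariant metric

$$\Delta(z,z')=\max\{\|x-x'\|^{1/b},\ \|e-e'\|\}\le2 .$$

Since $\operatorname{diam}Q\le1$,

$$|g_{kl}(z,v)-g_{kl}(z',v)|\le\|x-x'\|+\|e-e'\|.\tag{5}$$

Update $z$ and $z'$ with the same stimulus and the same winner $i$. Then $x_k-x_k'$ is multiplied by $a_{ik}$, and the directions of unresolved pairs are unchanged. By (3), the new directions of a resolved pair differ by at most

$$L\,\|x-x'\|\,/\,\|v-q_{ikl}(x)\|,\tag{6}$$

where $4/L$ is the least nonzero value of $|a_{ik}-a_{il}|$.

Divide a trajectory $Z$ into consecutive *rounds*, each ending as soon as every neuron has won in it. Every round resolves every pair. By Lemma 2(ii), the expected length of a round is at most $C$, whatever its initial state.

Let $\nu(t)$ be the number of rounds completed before step $t$. For $\theta\in(0,1]$ put $\theta_t=\theta\lambda^{\nu(t)}$. Step $t$ is a *wall accident* if $v^t$ is within $2\theta_t/\lambda$ of a wall of $Z^t$. It is a *pole accident* if $v^t$ is within $L\theta_t^{\,b-1}$ of a pole of $Z^t$.

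**Lemma 4.** *(i) The expected numbers of wall accidents and pole accidents are at most $C\theta^\alpha$ and $C\theta^{\alpha(b-1)}$ respectively.*

*(ii) Let $Y$ be a run or a trajectory with the same stimuli and with $\Delta(Y^0,Z^0)\le\theta$. If no accident occurs before time $t$, then $Y$ and $Z$ have the same winners before time $t$, and $\Delta(Y^t,Z^t)\le\min\{\theta,\theta_t/\lambda\}$.*

*(iii) Almost surely, $\Delta(Y^t,Z^t)\to0$ for every trajectory $Y$ which eventually has the same winners as $Z$.*

**Proof.** (i) Both $\theta_t$ and $Z^t$ are determined by the stimuli before time $t$. By (A1), the two conditional probabilities at step $t$ are at most $C\theta_t^\alpha$ and $C\theta_t^{\alpha(b-1)}$. Sum over the rounds.

(ii) We show by induction that the weights differ by at most $\theta_t^b$, and that the directions of each pair differ by at most $\theta_s$. Here $s$ is the last time at which the pair was resolved, or $0$ if there is none. Note that $\theta_s\le\min\{\theta,\theta_t/\lambda\}$.

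If step $t$ is not an accident, (5) shows that the winners agree, and (6) bounds each recomputed direction error by $\theta_t$. No weight error increases, and in every round each is multiplied by $a$ at least once. This completes the induction.

(iii) Take $\theta=1$. The weight errors are $O(\theta_t^b)$. By (i) there are finitely many accidents, so (6) shows that the direction errors are $O(\theta_t)$. □

**Lemma 5.** *There are $\theta>0$ and a finite set $S_0\subset S$ for which, almost surely, there exist a time $T_0$ and a set $\mathcal F\subset S_0\times\{0,\dots,T_0\}$ with the following properties.*

*(i) For $(z,s)\in\mathcal F$, the trajectory started from $z$ at time $s$ has no accident.*

*(ii) Every run $X$ on $[0,T_0]$ satisfies $\Delta(X^s,z)\le\theta$ for some $(z,s)\in\mathcal F$.*

*In particular, the infinite runs have only finitely many different winner sequences.*

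**Proof.** Partition $S$ into boxes, using cubic grids whose cells have diameter $\theta^b$ in the weights and $\theta$ in the directions. Let $S_0$ contain one point from each box.

We define the children of a pair $(z,s)$. If its trajectory $Z$ has no accident, it has none. Otherwise let $t$ be the time of the first accident. For each $i\in I$, update $Z^t$ with stimulus $v^t$ and forced winner $i$. Take all boxes containing a state whose weights are within $\theta^b$ of the result and, unless $t$ is a pole accident, whose directions are within $\theta$ of it. The children are the pairs $(z',t+1)$, where $z'$ is the chosen point of such a box.

There are at most $C\theta^{-dN^2}$ children after a pole accident, and at most $C$ otherwise. By Lemma 4(i), their expected number is at most

$$C\theta^\alpha+C\theta^{\alpha(b-1)-dN^2}\le C\theta^\alpha .$$

Choose $\theta$ so that this is at most $1/2$. A line of descent ending at time $s$ is determined by the stimuli before $s$. Hence the expected size of generation $j$ of the descendants of $S_0\times\{0\}$ is at most $|S_0|2^{-j}$. The family is therefore almost surely finite. Let $T_0$ exceed all times occurring in it, and let $\mathcal F$ consist of its members without accidents.

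Every run starts within $\theta$ of a point of $S_0$. By Lemma 4(ii) it follows that trajectory until the first accident. The error bounds in the proof of that lemma, together with (6), then place it in the box of a child, whichever winner it takes. Repeating this argument leads to a member of $\mathcal F$. The last assertion follows from Lemma 4(ii). □

### 3.3 Cliques in general position

Two runs or trajectories with common stimuli *merge* if some $\sigma\in G$ takes the winners of the first to the winners of the second at all large times. This is an equivalence relation.

Let $h(z,z')$ be the probability that the trajectories from $z$ and $z'$ do not merge. It is a pseudometric, and $h(z,\sigma z)=0$. Lemma 4 gives $h\le C\Delta^\alpha$, so $h$ is continuous. Moreover

$$h(z,z')=\int h(zv,z'v)\,P(dv).$$

Hence each of the conditions $h=0$ and $h=1$ is preserved by every $v\in\operatorname{supp}P$ which is regular for both states.

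A *clique* is a tuple of states with $h=1$ for each pair. Since $S$ is compact and $h\le C\Delta^\alpha$, there is a largest clique size $n$.

**Lemma 6.** *Among the trajectories from any $n+1$ given states, almost surely two merge. Almost surely the infinite runs form at most $n$ merging classes.*

**Proof.** Let $\psi(z_0,\dots,z_n)$ be the probability that no two merge. It is at most $\min_{i<j}h(z_i,z_j)$, which is continuous and less than $1$ on $S^{n+1}$. Thus $\sup\psi<1$. By Lévy's zero-one law, $\psi(Z_0^t,\dots,Z_n^t)$ converges to the indicator of the event that no two merge. This event is therefore null.

By the Markov property, the same holds for any $n+1$ of the countably many trajectories started from $S_0$ at integer times. By Lemmas 4 and 5, every run merges with one of these. □

To compare the discontinuities of different runs, we treat the stimuli as variables. Given $x\in D$, a word $W$ of length $t\geq0$ and $k\ne l$, let $X$ be the result of updating $x$ with stimuli $v^0,\dots,v^{t-1}$ and forced winners $W$. We call

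$$p(v^0,\dots,v^t)=\|v^t-X_l\|^2-\|v^t-X_k\|^2=\langle X_k-X_l,\ 2v^t-X_k-X_l\rangle$$

a *tie polynomial* of $x$. We shall use the standard fact that the common real zeros of two non-proportional irreducible polynomials have codimension at least two.

**Lemma 7.** *Tie polynomials are irreducible. Suppose that those of $(x,W,k,l)$ and $(y,W',k',l')$ are proportional. If a letter of $W$ resolves $\{k,l\}$, then $x_k,x_l,y_{k'},y_{l'}$ are collinear. Otherwise $x$ and $y$ have a common wall.*

**Proof.** If no letter resolves the pair, then $X_k-X_l$ is a nonzero constant and $p$ has degree one. Otherwise, by (3), the stimulus at the last resolving step occurs in $X_k-X_l$ with a nonzero scalar coefficient. The $d\ge2$ coordinates of $X_k-X_l$ are then nonconstant affine forms in disjoint sets of variables, and $p$ has degree two. In any factorization of $p$, one factor is free of $v^t$. It divides all these forms, so it is constant.

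Proportional tie polynomials have the same $t$ and the same degree. In degree one, set all stimuli equal to $v$. Then $p$ becomes a positive multiple of $g_{kl}(x,v)$, and likewise for $y$, so two walls coincide.

In degree two, comparison of the terms with and without $v^t$ gives, for a constant $\mu\neq0$,

$$X_k-X_l=\mu(Y_{k'}-Y_{l'}),\qquad\langle X_k-X_l,\ X_k+X_l-Y_{k'}-Y_{l'}\rangle=0 .$$

The $d$ summands of the inner product involve disjoint variables, so each is constant. Their first factors are nonconstant, so their second factors vanish. Hence $X_k$ and $X_l$ are affine combinations of $Y_{k'}$ and $Y_{l'}$. Setting all stimuli equal to $y_{k'}$ shows that $x_k$ and $x_l$ lie on the line through $y_{k'}$ and $y_{l'}$. □

**Proposition 1.** *Let $P$ be uniform on $Q=\overline K$, and suppose that $n\ge2$. There is a clique in $D_K^n$ such that, for this clique and almost surely for all its later images, any two members $x,y$ satisfy:*

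*(a) $x$ and $y$ have no common wall;*

*(b) no line contains two weights of $x$ and two weights of $y$.*

**Proof.** *Step 1: choice of the clique.* Apply Lemma 2(i) to the members of a largest clique in turn, perturbing the sequences so that they are regular for all members. This gives a clique in $D_K^n$. Among all such cliques, call those *optimal* which have the most affinely independent pairs and triples among their $nN$ labelled weights.

An independent pair or triple $(p_j)$ stays independent for almost every stimulus. Indeed, for fixed factors $a_j>0$, the stimuli $v$ for which the points $v+a_j(p_j-v)$ are dependent form an algebraic set, and this set does not contain $p_1$. It follows that almost all images of an optimal clique are optimal and have the same dependent pairs and triples. By continuity, dependence persists along every sequence in $K$ that is regular for all members.

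Two members $x,y$ of an optimal clique have the following properties.

**(P1)** If $x_k=y_l$, and some $v\in K$ has unique winners $i$ for $x$ and $j$ for $y$, then $f_{ik}=f_{jl}$.

**(P2)** Every weight of the clique on the line through $x_k$ and $x_l$, $k\ne l$, equals $x_k$ or $x_l$.

Property (P1) holds because coincidences persist. Suppose that (P2) fails for the distinct points $p_1=x_k$, $p_2=x_l$ and $p_3$. Write $\sum\mu_jp_j=0$ with $\sum\mu_j=0$ and all $\mu_j\ne0$. Hold a generic stimulus $v$ off the line whose winner for $x$ resolves $\{k,l\}$. The three points become $v+a_j^t(p_j-v)$, with $a_1\ne a_2$.

Up to a factor, the only linear relation among the vectors $a_j^t(p_j-v)$ has coefficients $\mu_ja_j^{-t}$. The points remain collinear, so $\sum\mu_ja_j^{-t}=0$ for all $t\ge0$. This is impossible, since one $a_j$ differs from both the others.

Run an optimal clique until every member has completed a round. Almost surely, all later images also satisfy:

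**(P3)** If the wall of $\{k,l\}$ in $x$ equals the wall of $\{k',l'\}$ in $y$, then $\{x_k,x_l\}=\{y_{k'},y_{l'}\}$.

To see this, fix the time and the two winner words. If the walls agree with positive probability, the two tie polynomials share a zero set of codimension one, so they are proportional. By Lemma 7 the four initial weights are collinear. By (P2) they coincide in pairs, and these coincidences persist.

We may therefore choose a clique such that (P1)–(P3) hold for it and almost surely for all its images. Fix two members $x,y$, and put

$$M=\{k:\ x_k=y_l\text{ for some }l\}.$$

Almost surely $M$ does not change with time. By (P2) and (P3), it remains to prove $|M|\le1$. Suppose that $|M|\ge2$.

*Step 2: the structure of $M$.* Write $i\equiv j$ if $f_{ik}=f_{jk}$ for all $k\in M$. Call $i$ and $j$ *adjacent* if their closed Voronoi cells for $x$ meet in a $(d-1)$-dimensional subset of $K$. Then

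$$i,j\text{ adjacent and }i\not\equiv j\quad\Longrightarrow\quad i,j\in M.\tag{7}$$

Indeed, if their wall were not a wall of $y$, we could cross their common face without changing the winner for $y$, and (P1) would give $i\equiv j$. So it is a wall of $y$, and (P3) applies. The implication (7) also holds almost surely for all later images.

There are at least two $\equiv$-classes, since otherwise every column indexed by $M$ would be identically $1$. The adjacency graph is connected, so by (7) every class meets $M$.

Every class meets $M$ exactly once. For let $k\equiv l$ with $k,l\in M$. Given $i\in I$, take $j\in M$ with $j\equiv i$. Then

$$f_{ik}=f_{jk}=f_{kj}=f_{lj}=f_{jl}=f_{il},$$

so $k=l$ by (A2).

*Step 3: every class is a singleton.* Suppose that a class $B$ has at least two elements, and let $j$ be its element of $M$. For all $i\in B$ we have $f_{ij}=f_{jj}=1$. By connectedness there are $w\in B$ and $k\notin B$ with $f_{wk}>0$. Put $i=w$ if $w\ne j$, and otherwise take any $i\in B\setminus\{j\}$. In both cases $f_{wi}=f_{wj}=1$.

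Hold a generic $v\in K$ with winner $w$ for $x$. The weights of $i,j,k$ converge to $v$, and $e_{ij}$ stays constant. The direction $e_{kj}$ is constant if $f_{wk}=1$, and otherwise converges to the direction of $x_k-v$. Its limit is not parallel to $e_{ij}$, by (P2) in the first case and by the choice of $v$ in the second.

Choose a small vector $u$ which has positive inner product with $e_{ij}$ and with this limit. After enough steps, the point $v+u\in K$ is strictly closer to each of $X_i$ and $X_k$ than to $X_j$. This survives a small perturbation of the stimuli, so it occurs at an image satisfying (7).

The broken line from $X_i$ through $v+u$ to $X_k$ avoids the closed cell of $j$. A slight perturbation of it changes cells only through $(d-1)$-dimensional faces. It begins in a cell of $B$ and ends in a cell outside $B$. Some element of $B\setminus\{j\}$ is thus adjacent to a neuron outside $B$, contrary to (7).

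Consequently $M=I$, and $y=\sigma x$ for a permutation $\sigma$. By (P1), $\sigma\in G$. Then $h(x,y)=0$, which is impossible in a clique. □

### 3.4 Merging of all trajectories

**Proposition 2.** *Let $(x^{(1)},\dots,x^{(n)})$ be the clique of Proposition 1. Then $h(x^{(r)}\omega,x^{(r)}\omega')=0$ whenever $\omega,\omega'$ are sequences in $K$ of equal length, both regular for $x^{(r)}$.*

**Proof.** First consider any clique in $D_K^n$ satisfying (a) and (b). By Lemma 7, tie polynomials of different members are not proportional.

Let $v,v',v^1,v^2,\dots$ be independent and uniform on $K$, and put $v(s)=(1-s)v+sv'$. Call $s\in[0,1]$ *critical for $r$ at time $t$* if a tie polynomial of $x^{(r)}$ with a word of length $t$ vanishes at $(v(s),v^1,\dots,v^t)$. The following statements hold almost surely.

1. *No $s$ is critical for two members, even at different times.* The common zeros of two tie polynomials of different members have codimension at least two. For each $s$ the map $(v,v')\mapsto v(s)$ is a linear surjection. So the preimage of these zeros in the variables $(s,v,v',v^1,\dots,v^t)$ has codimension at least two, and forgetting $s$ leaves a null set.

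2. *No rational $s$ is critical.* This holds because $(v(s),v^1,\dots,v^t)$ has a density. Each tie polynomial is thus a nonzero polynomial in $s$, and there are finitely many critical values at each time.

3. *For rational $s$, the states $x^{(r)}v(s)$ start $n$ runs under $v^1,v^2,\dots$, no two of which merge.* This holds because these states form a clique which is independent of $v^1,v^2,\dots$.

4. *The runs driven by $v^1,v^2,\dots$ form at most $n$ classes, and for some $T$ their winners up to time $T$ determine all later winners.* This follows from Lemmas 5 and 6.

For rational $s$, let $\chi_s(r)$ be the class of the run from $x^{(r)}v(s)$. By statements 3 and 4, $\chi_s$ is a bijection from $\{1,\dots,n\}$ onto the set of all classes.

Divide $[0,1]$ at rational points into intervals, each containing at most one value which is critical at some time $t\le T$. Let $[s,s']$ be one of them. By statement 1, it contains such a value for at most one member. For every other member $r$, the winners up to time $T$ are constant on the interval, so $\chi_s(r)=\chi_{s'}(r)$. Two bijections onto the same set which agree at all but one point are equal. Hence $\chi_0=\chi_1$, and

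$$h(x^{(r)}v,\,x^{(r)}v')=0\qquad\text{for almost all }v,v'.$$

By Proposition 1, this applies to almost every image of the given clique. Change $\omega$ into $\omega'$ one entry at a time. The triangle inequality and the invariance of $\{h=0\}$ prove the assertion for almost all $(\omega,\omega')$. Continuity extends it to all regular pairs. □

**Proposition 3.** *For every $P$ satisfying (A1), $h=0$ on $S\times S$.*

**Proof.** First let $P$ be uniform on $Q=\overline K$, and suppose that $n\ge2$. Take the clique of Proposition 1. Lemma 3 gives sequences of equal length with $x^{(1)}\omega=x^{(2)}\omega'$. Let $\omega''$ be a sequence in $K$ of this length which is regular for both members. By Proposition 2,

$$1=h(x^{(1)}\omega'',x^{(2)}\omega'')\le h(x^{(1)}\omega'',x^{(1)}\omega)+h(x^{(2)}\omega',x^{(2)}\omega'')=0 .$$

Thus $n=1$, and Lemma 6 gives $h=0$.

Now let $P$ be arbitrary. By Lemma 2(i), applied twice, a common regular sequence in $K$ takes any two states into $D_K$. By the uniform case and Lemma 4(iii), a further common regular sequence in $K$ makes them arbitrarily close modulo $G$. Every neighborhood of these sequences has positive probability under $P$. Since $h\le C\Delta^\alpha$, it follows that $h<1$ everywhere. Again $n=1$, and Lemma 6 applies. □

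## 4 Main results

**Theorem 1.** *Assume (A1), (A2) and $d\ge2$. There are $c,C>0$ and a random time $T$ with $\mathbb P(T>t)\le Ce^{-ct}$ such that, almost surely, the following holds. For any two runs $X,Y$ driven by $(v^t)_{t\ge0}$ there is $\sigma\in G$ with*

$$w^t(Y)=\sigma\big(w^t(X)\big),\qquad\max_k\|Y^t_{\sigma k}-X^t_k\|\le e^{-ct}\qquad\text{for all }t\ge T .$$

**Proof.** Let $Z$ be the trajectory from a fixed point of $D$, and put

$$\rho_t=\sup_X\ \min_{\sigma\in G}\Delta(X^t,\sigma Z^t),$$

where $X$ ranges over all runs on $[0,t]$. This is measurable, because the finite runs together with their stimuli form a countable union of compact sets.

By Lemmas 5 and 4(ii), all runs approach finitely many trajectories, uniformly. By Proposition 3 and Lemma 4(iii), each of these approaches some $\sigma Z$. Hence $\rho_t\to0$ almost surely.

Put $\kappa=\alpha/2$. If $\rho_t\le1$, Lemma 4 applied at time $t$ with $\theta=\rho_t$ gives

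$$\mathbb E[\rho_{t+m}^\kappa\mid v^0,\dots,v^{t-1}]\le\rho_t^\kappa\Big(\sup_{z\in S}\mathbb E_z\lambda^{\kappa(\nu(m)-1)}+C\rho_t^\kappa\Big),$$

where $C$ does not depend on $m$. The supremum tends to $0$ as $m\to\infty$, since the rounds have bounded expected length. So there is $\theta_*\in(0,1]$ such that the bracket is at most $1/2$ when $\rho_t\le\theta_*$ and $m$ is large.

If $\rho_t>\theta_*$, we use $\rho_{t+m}\le2\rho_m'$, where $\rho'_m$ is the copy of $\rho_m$ built from $v^t,\dots,v^{t+m-1}$. For large $m$ we have $\mathbb E(2\rho_m)^\kappa\le\theta_*^\kappa/2$. Together the two cases give $\mathbb E\rho_{t+m}^\kappa\le\frac12\mathbb E\rho_t^\kappa$ for one fixed $m$. Therefore

$$\mathbb E\rho_t^\kappa\le C\,2^{-t/m}.\tag{8}$$

Since $G$ acts freely on the compact space $S$, there is $\Delta_0\in(0,1]$ with $\Delta(z,\sigma z)\ge\Delta_0$ for all $z$ and all $\sigma\ne\mathrm{id}$. Put $\delta_t=e^{-c_1t}$. Call $t$ *good* if $\rho_t\le\delta_t<\Delta_0/2$ and $v^t$ is farther than $2\delta_t$ from the walls of $Z^t$ and farther than $L\delta_t$ from its poles. For small $c_1>0$, (8) and (A1) show that $t$ is good with probability at least $1-Ce^{-ct}$. Let $T$ be the first time from which all times are good. It has an exponential tail.

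For a run $X$ and $t\ge T$, there is a unique $\sigma_t$ with $\Delta(X^t,\sigma_tZ^t)\le\delta_t$. By (5) and (6), these two states have the same winner, and $\Delta(X^{t+1},\sigma_tZ^{t+1})\le\delta_t$. Hence $\sigma_{t+1}=\sigma_t$. Comparing two runs through $Z$ proves the theorem, because $2\delta_t^b\le\delta_t$. □

**Theorem 2.** *Under the same assumptions, let $(v^t)_{t\in\mathbb Z}$ be independent with law $P$.*

*(i) Almost surely there are exactly $|G|$ runs defined for all $t\in\mathbb Z$, and they form one $G$-orbit. This orbit at time $t$ is a measurable function of $v^{t-1},v^{t-2},\dots$.*

*(ii) The chain has a unique invariant probability. Given all the stimuli, the stationary chain is uniformly distributed on these $|G|$ runs.*

**Proof.** The Feller chain on $S$ has an invariant probability. It is carried by $D$, since every trajectory stays in $D$ after its first round. The corresponding stationary chain $Z$ is a two-sided run, and its $|G|$ images are distinct.

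Apply (8) to the intervals $[t-s,t]$ and let $s\to\infty$. Almost surely, every two-sided run satisfies $X^t=\sigma_tZ^t$ for all $t$, with $\sigma_t\in G$. The stimuli are regular for $Z$ and the action is free, so $\sigma_t$ is constant. The same estimate shows that the orbit of $Z^t$ is the limit of the orbits obtained by starting from a fixed state at time $t-s$. This proves (i).

Let $\pi_1,\pi_2$ be ergodic invariant probabilities. Their supports in $S$ are preserved by regular stimuli in $K$, so by Lemma 3 they have a common point. Near this point choose $z_1,z_2$ from which the empirical measures converge almost surely to $\pi_1,\pi_2$ respectively. By Lemma 4, the two trajectories approach each other with positive probability. Hence $\pi_1=\pi_2$.

The unique invariant probability is $G$-invariant, so $(Z,v)$ and $(\sigma Z,v)$ have the same law. Together with (i), this proves (ii). □

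**Remark.** None of the three structural hypotheses can simply be omitted from Theorem 1.

*Dimension.* Let $d=1$, $N=3$, $f_{12}=1/2$, $f_{23}=1/3$ and $f_{13}=0$. Then $G$ is trivial, and both the increasing and the decreasing order of the weights are preserved. Oppositely ordered runs could approach each other only by collapsing, which Lemma 2(ii) excludes.

*Distinct rows.* Let $N=2$ and $f\equiv1$, with $P$ uniform on a disk. The direction $e_{12}$ is conserved. Two runs with non-parallel directions have equal winners infinitely often, and different winners infinitely often.

*Connectedness.* Let $f$ be the identity matrix with $N=3$, and let $P$ be uniform on two small distant disks. A run with two weights in one disk and one in the other keeps these numbers forever.

## 5 Conclusion

The results can be summarized as follows.

1. In dimension at least two, the data stream determines the limiting map, and the initial state affects only its labelling. For a square grid with a Gaussian or eight-neighbor function there are exactly eight two-sided runs. They differ by the symmetries of the square.

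2. The partition of the stimuli $(v^t)_{t\ge T}$ according to their winners is the same for every run. This includes runs whose initial weights were chosen with knowledge of the entire stream.

3. If two differently labelled copies of a network are trained on the same stream, then pairing their weights by proximity eventually gives an isomorphism between them.

4. The constants come from compactness, and we obtain no bound on their dependence on $N$ or $\epsilon$. The theorems do not cover decreasing learning rates or atomic data distributions.
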